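# Global Optimality of Convergent Gradient Descent in $L$-Layer Infinite-Width Neural Networks under $\mu$P

Claude

*Autonomous unpublished manuscript*

## Abstract

Under the Maximal Update Parametrization ($\mu$P), a deep network learns features even at infinite width. Chen, Yang, Zhao and Gu (2025) showed that these features are linearly independent after any finite number of steps. This implies global optimality when training stops exactly at a finite time. It does not cover weights that only approach a limit, because the features may collapse along the way. The usual saddle-avoidance theorems do not apply either, since the infinite-width trajectory is deterministic.

We prove the asymptotic statement. Consider a tanh or sigmoid network of any depth, with every layer trained by gradient descent from Gaussian initialization, at any constant learning rate, on generic linearly independent inputs. If the increments of the weights and of the backward signals are summable, then the limit is a global minimum. No noise, regularization or convergence rate is assumed. The main tool is a dimension-free escape theorem: noiseless gradient descent cannot settle near a saddle whose number of unstable directions is proportional to the width, and it fails to do so within a number of steps independent of the width.

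## 1 Introduction

Wide networks in the Neural Tangent Kernel (NTK) regime converge to global minima because their features hardly move (Jacot et al., 2018). Under $\mu$P the features of every layer move by order one (Yang and Hu, 2021), and that argument is lost. For one hidden layer, Chizat and Bach (2018) supplied a replacement: if infinite-width training converges, its limit is globally optimal. For deep networks the corresponding question is:

> *Can a deep, infinitely wide network that learns features converge to anything other than a global minimum?*

Chen et al. (2025) took the first step. They proved that the features stay linearly independent at every finite time. So if the weights are exactly constant from some step on, the error signal is zero. In general, however, gradient descent approaches its limit without reaching it, and linear independence need not pass to the limit. The loss does have non-optimal critical points with collapsed features.

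We show that gradient descent cannot approach such a point along a path of finite length. Our contributions are as follows.

- **Global optimality of the limit.** For any depth and any learning rate, absolutely convergent infinite-width training of a tanh or sigmoid network ends at a global minimum (Theorem 4.5 and Corollary 4.6). For non-monotone activations such as SiLU, the only possible exception is that an entire layer converges to critical points of the activation.
- **Escape from saddles in width-independent time.** We prove a finite-width theorem, valid for arbitrary data, that rules out trapping near saddles with $\Omega(n)$ unstable directions (Theorem 4.7). The only randomness is the initialization.
- **A counting technique.** We bound the number of distinguishable trapped trajectories. The bound needs neither a spectral gap nor a width-independent smoothness constant.

Like that of Chizat and Bach, our theorem assumes convergence, and we do not prove that training always converges. It concerns full-batch training on linearly independent inputs.

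**Notation.** The space $\mathbb R^n$ carries the inner product $\langle v,v'\rangle=v^\top v'/n$, and $\mathbb R^d$ carries the standard one. Adjoints $W^*$ and the maps $(g\otimes x)v=\langle x,v\rangle g$ refer to these inner products. Products of vectors are coordinatewise. We write $\|\cdot\|_{\rm op}$, $\|\cdot\|_{\rm HS}$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. A ring, as in $\mathring\chi$, marks an infinite-width limit.

## 2 Related Work

**Mean Field Analysis.** Conditional global optimality for shallow networks is due to Chizat and Bach (2018); see Petit et al. (2026) for recent extensions. Pham and Nguyen (2021) treat three layers in the mean-field scaling, which lacks the Gaussian matrices of variance $1/n$ that couple the layers in $\mu$P. Convergence in a feature-learning regime is also known for partially trained networks (Chen et al., 2022) and for linear networks (Chizat et al., 2024).

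**Tensor Programs.** Yang and Hu (2021) constructed the $\mu$P limit for any fixed number of steps. Chen et al. (2025) is the closest work to ours, and their space-time non-degeneracy argument is an ingredient of our proof. Whittle et al. (2026) study wide feature-learning networks under the assumption that the NTK stays uniformly positive definite. Wang (2026) and Tsipory et al. (2026) give other convergence guarantees for deep networks. To our knowledge, no earlier result establishes optimality of the $t\to\infty$ limit of the noiseless, fully trained, nonlinear $\mu$P dynamics at arbitrary depth.

**Saddle Avoidance.** In fixed dimension, gradient descent with small steps almost surely avoids strict saddles (Lee et al., 2016), but escaping them can take time exponential in the dimension (Du et al., 2017). Injected noise reduces the dependence on dimension to polylogarithmic (Jin et al., 2017). An infinite-width statement needs a time that does not grow with the width at all. That independent inputs and monotone activations give a benign landscape goes back to Nguyen and Hein (2017).

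## 3 Preliminaries

The network has $L\ge2$ hidden layers of width $n$:
$$x^0=\xi\in\mathbb R^d,\qquad h^l=W^lx^{l-1},\qquad x^l=\phi(h^l)\quad(l\in[L]),\qquad f=W^{L+1}x^L .$$
Its backward signals are $g^{L+1}=1$, $u^l=(W^{l+1})^*g^{l+1}$ and $g^l=u^l\phi'(h^l)$. Subscripts $t$ and $i$ denote the step and the input $\xi_i$, $i\in[m]$. The objective is $\mathcal L=\sum_i\ell_i(f_i)$ with $\ell_i\in C^3(\mathbb R)$, and $\chi_i=\ell_i'(f_i)$ is the error signal.

Let $\Theta$ be the space of parameters $\theta=(W^1,\dots,W^{L+1})$. It has a Euclidean norm $\|\theta\|^2=\sum_l\|W^l\|_{\rm HS}^2$ and a weaker norm $|\theta|_{\rm op}=\max_l\|W^l\|_{\rm op}$. In this geometry, $\mu$P is
$$\theta_0\sim\mathcal N(0,I/n),\qquad \theta_{t+1}=\theta_t-\eta\nabla\mathcal L(\theta_t),\qquad (\nabla\mathcal L)^l=\sum_i\chi_i\,g_i^l\otimes x_i^{l-1}. \tag{1}$$
In matrix entries, the input, hidden and output layers have variances $1,n^{-1},n^{-2}$ and learning rates $\eta n,\eta,\eta/n$. We write
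$$H=\nabla^2\mathcal L,\qquad A_t=I-\eta H(\theta_t),\qquad \mathcal K_R=\{\theta:|\theta|_{\rm op}\le R\}.$$

**The infinite-width limit.** We use two facts from Yang and Hu (2021), restated in Appendix B of Chen et al. (2025). They hold for any fixed number of steps when $\phi'$ is bounded and Lipschitz.

- **(Z1)** As $n\to\infty$, the scalars $f_{t,i}$ and $\chi_{t,i}$ converge almost surely to constants. In each layer, the joint empirical law of the coordinates of $h,x,u,g$ converges almost surely, weakly and with second moments, to the law of variables $Z^h,Z^x,Z^u,Z^g$.
- **(Z2)** The variables of layer $l$ are functions of two independent centered Gaussian families. The *forward* family has covariances $\mathbb E[Z^{x^{l-1}_{t,i}}Z^{x^{l-1}_{s,j}}]$; for $l=1$ it is generated by a row of $W_0^1$. The *backward* family has covariances $\mathbb E[Z^{g^{l+1}_{t,i}}Z^{g^{l+1}_{s,j}}]$; for $l=L$ it is the initial output weight. For $l\ge2$, $Z^{h^l_{t,i}}$ is its forward Gaussian plus a function of the Gaussians that precede step $t$. For $l<L$, $Z^{u^l_{t,i}}$ is its backward Gaussian plus a function of the Gaussians that precede the backward pass of step $t$.

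## 4 Main Results

**Assumption 4.1.** The inputs $\xi_1,\dots,\xi_m$ are linearly independent. For each $k$, the numbers $|\langle\xi_k,\xi_i\rangle|$, $i\in[m]$, are nonzero and distinct.

This holds almost surely for $m\le d$ inputs with a joint density. Since $h^1$ is linear in $\xi$, independence of the inputs is already necessary for independence of the first-layer pre-activations.

**Assumption 4.2.** The activation satisfies:

1. $\phi\in C^2$, the functions $\phi'$ and $\phi''$ are bounded, and $\phi''$ is Lipschitz.
2. $\phi''\ne0$ almost everywhere.
3. A finite sum $\sum_i\alpha_i\phi(\beta_ix+c_i)$, with the $|\beta_i|$ nonzero and distinct, is constant only if every $\alpha_i$ is zero.

Item 3 is part of the `GOOD` condition of Chen et al. (2025). Tanh, sigmoid and SiLU satisfy all three items. Item 2 implies that $\phi'\neq0$ almost everywhere.

We measure the size of a step by
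$$D(\theta,\theta')=\|\theta-\theta'\|+\sum_{l=2}^L\sum_{i}\|g_i^l(\theta)-g_i^l(\theta')\| .$$
By (1) and (Z1), $D(\theta_t,\theta_{t+1})$ has a deterministic limit $\mathring D_t$ as $n\to\infty$.

**Definition 4.3.** Infinite-width training *converges absolutely* if $\sum_t\mathring D_t<\infty$.

In that case $\mathring f_{t,i}$ converges, and $Z^{h^l_{t,i}}$ converges in $L^2$ to a limit $Z^{h^l_{\infty,i}}$. This is because the forward pass is Lipschitz on $\mathcal K_R$, uniformly in $n$.

**Remark 4.4.** Stopping at a finite time is the case in which only finitely many $\mathring D_t$ are nonzero. In fixed dimension, finite length is the standard mode of convergence of descent methods on analytic losses (Absil et al., 2005). Definition 4.3 imposes no rate, and no condition on the limiting features or on the NTK.

**Theorem 4.5.** *Let $L\ge2$ and $\eta>0$, and let Assumptions 4.1 and 4.2 hold. Suppose that infinite-width training converges absolutely. Then for each $i\in[m]$, either $\mathring\chi_{t,i}\to0$, or there is a layer $l$ in which $\phi'(Z^{h^l_{\infty,i}})=0$ almost surely.*

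**Corollary 4.6.** *Let Assumptions 4.1 and 4.2 hold, and let $\phi'$ have no zeros, as for tanh and sigmoid.*

1. *If the $\ell_i$ are convex and training converges absolutely, then the limit is a global minimum.*
2. *For the square loss and any $\varepsilon,V>0$, there is a $\tau$, independent of the width, with the following property. Almost surely, for all large $n$, either $\mathcal L(\theta_\tau)<\varepsilon$ or $\sum_{t<\tau}D(\theta_t,\theta_{t+1})>V$.*

*Proof.* The second alternative of Theorem 4.5 is impossible, so each limiting prediction is a critical point of $\ell_i$. This gives item 1. For item 2, either $\sum_t\mathring D_t$ diverges or the limiting loss tends to zero. Choose $\tau$ accordingly and apply (Z1). ∎

Theorem 4.5 rests on the following finite-width result, which holds for arbitrary inputs.

**Theorem 4.7 (Dimension-free escape).** *Let $\phi$ satisfy Assumption 4.2(1). Fix $R,\eta,c>0$, $\lambda\in(0,1]$ and a positive summable sequence $(v_t)$. For every sufficiently large $T$ and every $s\in(0,1)$, there is a $\tau>T$ such that, for all large $n$, the following hold simultaneously with probability at most $e^{-n}$:*

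- *(a) $\theta_t\in\mathcal K_R$ for $t\le\tau$, and $D(\theta_t,\theta_{t+1})\le v_t$ for $t<\tau$;*
- *(b) $A_T$ has at least $cn$ eigenvalues that are at least $1+\lambda$;*
- *(c) $A_0,\dots,A_{T-1}$ have, in total, at most $cn/8$ eigenvalues with modulus outside $[s,1/s]$.*

Condition (a) says that the trajectory is settling down, and (b) says that it is doing so near a saddle. Condition (c) says that the first $T$ steps have not flattened the distribution of the weights.

## 5 Key Techniques and Analysis

The complete proofs are in Appendices A–D.

### 5.1 Technical Challenges

1. **Order of limits.** If escape takes $\log n$ steps, the infinite-width trajectory never escapes. A bounded number of unstable directions is therefore not enough.
2. **No uniform smoothness.** The Hessian contains the multipliers $u^l\phi''(h^l)$, which are unbounded as $n\to\infty$. Rare neurons can behave nonlinearly arbitrarily close to the limit.
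3. **No spectral gap.** The stable and unstable spectra need not be separated, and the Hessian need not converge in operator norm. Invariant cone arguments do not apply.

### 5.2 The Counting View

Call a trajectory *trapped* if it satisfies (a)–(c). We restrict the initialization to a slice of dimension $N_0=O(n)$ and cover the trapped initial points by sets of diameter $\rho=e^{-\Omega(\tau)}$. The whole slice would need about $\rho^{-N_0}$ such sets. We show that about $\rho^{-(N_0-cn/2)}$ suffice, so the trapped points have tiny Gaussian measure. Covering orbits by successive refinement is in the spirit of Yomdin (1987). Here every cost must be tracked uniformly in the width.

Two properties of the network make this possible. First, the Hessian is Lipschitz in *trace norm*, with constant $O(n)$. Second, the nonlinear part of a gradient step is quadratically small outside a sparse set of neurons, and that set is cheap to describe.

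The difference of two trapped trajectories is thus an approximate solution of a symmetric linear recursion with small total variation in trace norm. For a constant symmetric matrix, the growth rate of a solution never decreases. We show that this remains nearly true after deleting a number of solutions proportional to the total variation. This replaces the missing spectral gap.

### 5.3 From Non-degeneracy to Escape

It remains to verify (b) and (c). If an error signal has a nonzero limit, the interaction between the first and last layers gives $\Omega(n)$ directions of negative curvature. This is (b). For (c), we use the observation of Chen et al. (2025) that every backward pass contains a new Gaussian component. That component acts as a random potential in the Hessian, and prevents eigenvalues from piling up at $1/\eta$.

## 6 Conclusion and Future Work

We showed that absolutely convergent gradient descent on a deep infinite-width $\mu$P network with tanh or sigmoid activation reaches a global minimum. The proof does not bound the feature Gram matrices from below. It shows that the randomness of the initialization is too high-dimensional to be funneled into a non-optimal limit.

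Three questions remain open. One is to prove convergence itself. Another is to treat linearly dependent inputs, for which non-optimal critical points can have no negative curvature. The third is to understand constant-step minibatch training, where gradient noise can make collapsed states attractive (Chen et al., 2023).

## Impact Statement

This work is theoretical, and we foresee no direct societal consequences.

## Appendix A: Estimates for the Network

In Appendices A–C we use only Assumption 4.2(1). The constants $C$ and $p$ may change from line to line. They depend on $R,\eta,L,\phi$, the data, the losses and $\sum_tv_t$, but not on $n$, $T$ or $\tau$. On $\mathcal K_R$, the quantities $h,x,u,g,\chi$ have norm at most $C$, and $h,x,\chi$ are $C$-Lipschitz for $|\cdot|_{\rm op}$.

A dot denotes the derivative in a direction $y=(y^1,\dots,y^{L+1})\in\Theta$. With $\dot x^0=0$ and $\dot g^{L+1}=0$,
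$$\begin{aligned}\dot h^l&=W^l\dot x^{l-1}+y^lx^{l-1}, &\dot x^l&=\phi'(h^l)\dot h^l,\\ \dot u^l&=(W^{l+1})^*\dot g^{l+1}+(y^{l+1})^*g^{l+1}, &\dot g^l&=\phi'(h^l)\dot u^l+u^l\phi''(h^l)\dot h^l,\end{aligned}\tag{2}$$
$$(Hy)^l=\sum_i\big(\dot\chi_i\,g_i^l\otimes x_i^{l-1}+\chi_i\,\dot g_i^l\otimes x_i^{l-1}+\chi_i\,g_i^l\otimes\dot x_i^{l-1}\big). \tag{3}$$
Differentiating $f_i$ twice gives
$$\langle y,Hy\rangle=\sum_i\ell_i''(f_i)\dot f_i^2+Q(y),\qquad Q(y)=\sum_i\chi_i\sum_{l=1}^L\Big(\langle\dot h_i^l,u_i^l\phi''(h_i^l)\dot h_i^l\rangle+2\langle (y^{l+1})^*g_i^{l+1},\dot x_i^l\rangle\Big). \tag{4}$$

**Lemma A.1.** *On $\mathcal K_R$, both $H$ and $Q$ have rank and trace norm at most $Cn$. Moreover, $\|H(\theta)-H(\theta')\|_1\le CnD(\theta,\theta')+C$.*

*Proof.* The first sum in (4) has rank at most $m$ and trace norm at most $C$.

The maps sending $y$ to $\dot h^l_i$, $\dot x_i^l$ and $(y^{l+1})^*g_i^{l+1}$ have rank at most $n$ and operator norm at most $C$. By (2), they change by at most $C\sqrt n\,D$ in Hilbert–Schmidt norm between $\theta$ and $\theta'$.

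Multiplication by $u^l_i\phi''(h^l_i)$ has Hilbert–Schmidt norm at most $C\sqrt n$. By Cauchy–Schwarz, it changes in trace norm by at most $Cn(\|\Delta u_i^l\|+\|\Delta h_i^l\|)\le CnD$.

Now change one factor of $Q$ at a time, and use $\|FG\|_1\le\|F\|_{\rm HS}\|G\|_{\rm HS}$. ∎

Put $\mathsf h(\sigma)=\sigma\log(e/\sigma)$. Call a set *$r$-thin* if, for every $\sigma\in[1/n,1)$, it can be covered by $e^{Cn\mathsf h(\sigma)}$ balls of radius $Cr\sigma^{-p}$. Sums and bounded linear images of $r$-thin sets are $r$-thin. The next lemma is a form of the entropy bound of Schütt (1984).

**Lemma A.2.** *The set $\{z\in\mathbb R^n:\frac1n\sum_\beta|z_\beta|^{2/3}\le Cr^{2/3}\}$ is $r$-thin. Multiplication by a fixed vector $u$ with $\|u\|\le C$ preserves $r$-thinness.*

*Proof.* At most $\sigma n$ coordinates of $z$ exceed $Cr\sigma^{-3/2}$ in modulus. Round these toward zero to multiples $k_\beta r$ of $r$, and set the others to zero. There are $e^{Cn\mathsf h(\sigma)}$ possible supports. By Jensen's inequality, $\prod_\beta(1+|k_\beta|)\le B:=e^{Cn\mathsf h(\sigma)}$. On a given support, the number of such integer vectors is at most
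$$B^2\Big(\sum_{k\in\mathbb Z}(1+|k|)^{-2}\Big)^{\sigma n}\le B^23^{\sigma n}.$$
This proves the first claim.

By Hölder's inequality and the first claim, multiplication by $u$ maps a ball of radius $r'$ into a translate of an $r'$-thin set. Apply this to each ball of a cover. ∎

**Lemma A.3.** *Let $S\subset\mathcal K_R$ have $|\cdot|_{\rm op}$-diameter at most $r$, and let $\sigma\in[1/n,1)$.*

1. *$S$ splits into $e^{Cn\mathsf h(\sigma)}$ pieces, on each of which every $g_i^l$ has diameter at most $Cr\sigma^{-p}$.*
2. *Suppose that every $g_i^l$ has diameter at most $r$ on $S$, and fix $\theta\in S$. Then the remainders $\nabla\mathcal L(\theta')-\nabla\mathcal L(\theta)-H(\theta)(\theta'-\theta)$, for $\theta'\in S$, form an $r^2$-thin set.*

*Proof.* Let $\Delta$ denote the change from $\theta$ to $\theta'$.

For item 1, proceed from $l=L$ down to $l=1$, each time fixing a point $\theta$ in the current piece. We have
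$$\Delta g^l=\phi'(h^l+\Delta h^l)\,\Delta u^l+u^l\,\Delta\phi'(h^l).$$
The first term has norm at most $C(r+\|\Delta g^{l+1}\|)$. The second ranges over an $r$-thin set, and we split the piece according to a cover of that set.

For item 2, put $y=\theta'-\theta$, and for any quantity $z$ write $\mathcal Rz=\Delta z-\dot z$. Then
$$\begin{aligned}\mathcal Rh^l&=W^l\mathcal Rx^{l-1}+y^l\Delta x^{l-1},\\ \mathcal Rx^l&=\phi'(h^l)\mathcal Rh^l+O(|\Delta h^l|^2),\\ \mathcal Ru^l&=(W^{l+1})^*\mathcal Rg^{l+1}+(y^{l+1})^*\Delta g^{l+1},\\ \mathcal Rg^l&=\phi'(h^l)\mathcal Ru^l+u^l\phi''(h^l)\mathcal Rh^l+O\big(|\Delta u^l||\Delta h^l|+|u^l||\Delta h^l|^2\big),\end{aligned}$$
where the $O(\cdot)$ bounds are coordinatewise. The terms containing $y^l$ or $y^{l+1}$ have norm at most $Cr^2$. The $O(\cdot)$ terms range over $r^2$-thin sets, by Hölder's inequality and Lemma A.2.

By induction along the forward and backward passes, every $\mathcal Rz$ ranges over an $r^2$-thin set. The same then holds for $\mathcal R\chi_i$. Finally, by (1), $\mathcal R\nabla\mathcal L$ is a bounded linear function of $(\mathcal R\chi,\mathcal Rg,\mathcal Rx)$ plus a term of norm at most $Cr^2$. ∎

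## Appendix B: Symmetric Linear Recursions

In this appendix, $A_0,\dots,A_\tau$ are arbitrary symmetric operators on a finite-dimensional Euclidean space. Put $b_t=\|A_{t+1}-A_t\|_1$. For a sequence $y=(y_0,\dots,y_\tau)$, put $e_t=y_{t+1}-A_ty_t$.

The first lemma is a discrete analogue of the bound of Bargmann (1952).

**Lemma B.1.** *Among the sequences with $y_0=0$ and $A_{\tau-1}y_{\tau-1}=y_{\tau-1}$, there is a subspace of codimension at most $4\sum_t(t+1)b_t$ on which $\max_t\|y_t\|\le4\tau\max_t\|e_t\|$.*

*Proof.* Set $y_{-1}=0$, $w_t=y_{t+1}-y_{t-1}$ and $\|w\|^2=\sum_{t<\tau}\|w_t\|^2$. Then $\|y_t\|\le\sqrt t\,\|w\|$. By symmetry of the $A_t$ and the boundary conditions,
$$\sum_{t<\tau}\langle e_t,w_t\rangle=\tfrac12\|w\|^2+\tfrac12\|y_\tau-y_{\tau-1}\|^2+\sum_{t\le\tau-2}\langle(A_{t+1}-A_t)y_t,y_{t+1}\rangle .$$
The last sum is a quadratic form in $w$ with trace norm at most $\sum_t(t+1)b_t$. So it is at least $-\frac14\|w\|^2$ on a subspace of the stated codimension. On that subspace, $\|w\|\le4\sqrt\tau\max_t\|e_t\|$. ∎

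The second lemma is a version of logarithmic convexity (Agmon and Nirenberg, 1967) for whole subspaces of solutions.

**Lemma B.2.** *Let $0\le T<\tau$, $\gamma\ge1$ and $\Delta_T\ge\dots\ge\Delta_{\tau-1}>0$. Put $E=\tau^{5/2}\max_t\gamma^{-t}\|e_t\|$. Among the sequences with $A_\tau y_\tau=y_\tau$, there is a subspace of codimension at most $\sum_{t\ge T}b_t/\Delta_t$ on which*
$$\|A_Ty_T\|\le(\gamma+\Delta_T+2/\tau)\big(\|y_T\|+\gamma^TE\big), \tag{5}$$
$$\gamma^{-t}\|y_t\|\le\exp\Big(3+\sum_k\Delta_k\Big)\big(\|y_T\|+E\big)\qquad(T\le t\le\tau). \tag{6}$$

*Proof.* Let $w=\tau^2(\gamma^{-k}e_k)_{k<\tau}$, so that $\|w\|\le E$. Put $z_t=(y_t,\gamma^tw)$, $\hat A_t=A_t\oplus\gamma I$ and $\kappa=\tau^{-2}$. Then $z_t$ is linear in $y$, and
$$\|z_{t+1}-\hat A_tz_t\|\le\kappa\|z_t\|,\qquad \|\hat A_\tau z_\tau\|\le\gamma\|z_\tau\| .$$
Symmetry of $\hat A_t$ gives $\|z_{t+1}\|^2\le\|\hat A_tz_{t+1}\|\|z_t\|+\kappa\|z_t\|\|z_{t+1}\|$. Hence, for $a>\kappa$ and $z_t\ne0$,
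$$\|\hat A_tz_t\|\ge a\|z_t\|\quad\Longrightarrow\quad z_{t+1}\ne0\ \text{ and }\ \|\hat A_tz_{t+1}\|\ge(a-2\kappa)\|z_{t+1}\|. \tag{7}$$

For a subspace $S$ of sequences, let $S_t=\{z_t:y\in S\}$. Put $\gamma_t=\gamma+2\kappa(\tau-t)$ and
$$\Psi_t(S)=\sum_j\big(s_j(\hat A_t|_{S_t})-\gamma_t\big)_+,$$
where $s_j$ are the singular values in decreasing order.

By (7) and the min–max principle, $s_j(\hat A_t|_{S_t})\le s_j(\hat A_t|_{S_{t+1}})+2\kappa$ whenever the left side exceeds $\gamma_t$. By the inequality of Mirsky (1960), replacing $\hat A_t|_{S_{t+1}}$ by $\hat A_{t+1}|_{S_{t+1}}$ changes the singular values by at most $b_t$ in total. Therefore
$$\Psi_t(S)\le\Psi_{t+1}(S)+b_t,\qquad\Psi_\tau(S)=0 .$$

Start with all admissible sequences and run $t$ from $\tau-1$ down to $T$. At time $t$, require $z_t$ to be orthogonal to the right singular vectors of $\hat A_t|_{S_t}$ whose singular values exceed $\gamma_t+\Delta_t$. Let $k_t$ be their number, and let $\psi_t$ be the value of $\Psi_t$ after this restriction. Then $k_t\Delta_t\le\psi_{t+1}+b_t-\psi_t$. Since $\Delta_t$ is non-increasing and $\psi_\tau=0$, summation gives $\sum_tk_t\le\sum_tb_t/\Delta_t$.

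On the final subspace, $\|\hat A_tz_t\|\le(\gamma+\Delta_t+2/\tau)\|z_t\|$ for $T\le t<\tau$. This gives (5). It also gives $\|z_{t+1}\|\le\gamma e^{\Delta_t+3/\tau}\|z_t\|$, and hence (6). ∎

## Appendix C: Proof of Theorem 4.7

The parameters are chosen in the order $T,s,\delta,\tau,n$. A constant $C_T$ may depend on $T,s,c,\lambda$, but not on $\delta,\tau,n$. We write $o(n\tau)$ for a quantity that is at most $\epsilon(\tau)n\tau$ for all large $n$, where $\epsilon(\tau)\to0$. The *cost* of a splitting is the logarithm of the number of pieces.

**Choice of $T$ and $\tau$.** By Lemma A.1, a trapped trajectory satisfies $b_t\le Cnv_t$ for $t<\tau$ once $n$ is large. Take $T$ so large that this bound gives
$$\frac8\lambda\sum_{T\le t<\tau}b_t\le\frac{cn}{16}. \tag{8}$$
Let $M(\tau)=\sum_{t<\tau}v_t\sqrt{(t+1)/\tau}$. Then $\sum_\tau M(\tau)/\tau\le3\sum_tv_t<\infty$, whereas $\sum_\tau1/(\tau\log\tau)$ diverges. We may therefore let $\tau\to\infty$ along a sequence on which
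$$M(\tau)\log\tau\to0. \tag{9}$$

**Slices.** For $2\le l\le L$, choose subspaces $X^l,G^l\subset\mathbb R^n$ of dimension $m(T+1)$ that contain all $x^{l-1}_{t,i}$ and all $g^l_{t,i}$ with $t\le T$, respectively. By (3), the ranges of $H(\theta_0),\dots,H(\theta_T)$ lie in
$$\mathcal E(X,G)=\{y\in\Theta:\ P_{G^l}^\perp\,y^l\,P_{X^l}^\perp=0\ \text{ for }2\le l\le L\}.$$
This space has dimension $N_0$ with $n\le N_0\le C_Tn$.

Put $\nu=\lambda s^{2T}/16$, and take $\nu/2$-nets of the Grassmannians in the operator norm of the projections. We obtain a deterministic family of $e^{C_Tn}$ spaces $\mathcal E$ such that every trapped trajectory satisfies, for one of them,
$$\operatorname{dist}(y,\mathcal E)\le\nu\|y\|\qquad\text{for all }y\in\textstyle\sum_{t\le T}\operatorname{range}H(\theta_t). \tag{10}$$
Fix $\mathcal E$ and a translate of it. Let $\mathcal T$ be the set of trapped trajectories that start in this translate and satisfy (10).

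### C.1 Linear Estimates and Refinement

For sequences with $y_0\in\mathcal E$, define
$$\|y\|_\gamma=\max_{t\le\tau}\gamma^{-t}\|y_t\|,\qquad \operatorname{def}_\gamma(y)=\max_{t<\tau}\gamma^{-t}\|e_t\|+\mathbf 1\{\gamma>1\}\,\gamma^{-\tau}\|y_\tau\| .$$
Call a trajectory *$(\gamma,N,K)$-stable* if, for its operators $A_t$, the inequality $\|y\|_\gamma\le K\operatorname{def}_\gamma(y)$ holds on a subspace of these sequences of codimension at most $N$.

**Lemma C.1.** *Fix $\delta\in(0,1)$ and let $\tau$ be large. Every trajectory in $\mathcal T$ is $(\gamma,N,K)$-stable in each of the following cases.*

| Case | $\gamma$ | $N$ | $K$ |
|---|---|---|---|
| (i) | $1$ | $C_Tn+Cn\tau M(\tau)$ | $4\tau$ |
| (ii), any $j>0$ | $1$ | $C_Tn+Cn\tau M(\tau)/j$ | $C\tau^{5/2}e^j$ |
| (iii) | $1+\lambda/4$ | $N_0-cn/2$ | $C_T\tau^{5/2}e^{\delta\tau/8}$ |

*Proof.* The condition $y_0=0$ has codimension $N_0$. A condition $A_ty_t=y_t$ has codimension at most $Cn$. So (i) follows from Lemma B.1. Case (ii) follows from Lemma B.2, with starting time $0$ and $\Delta_t=j/(2\sqrt{(t+1)\tau})$.

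For (iii), replacing $y_\tau$ by $0$ changes $e_{\tau-1}$ by $y_\tau$, and this change is controlled by $\operatorname{def}_\gamma(y)$. So we may assume $y_\tau=0$. Apply Lemma B.2 with
$$\Delta_t=\min\Big\{\frac\lambda8,\ \frac{\delta\tau}{16\sqrt{(t+1)\tau}}\Big\}.$$
Then $\sum_t\Delta_t\le\delta\tau/8$. By (8) and (9), the codimension is at most $cn/16+CnM(\tau)/\delta\le cn/8$.

Let $V_T$ be the spectral subspace of $A_T$ for $[1+\lambda,\infty)$. For $t<T$, let $\mathcal M_t$ be the spectral subspace of $A_t$ for the eigenvalues with modulus in $[s,1/s]$, and put
$$V_t=\{q\in\mathcal M_t:A_tq\in V_{t+1}\}.$$
By (b) and (c), $\dim V_0\ge7cn/8$.

For $q_0\in V_0$, define $q_{t+1}=A_tq_t$. Then $q_T\in\operatorname{range}H(\theta_T)$ and $q_0=q_T+\eta\sum_{t<T}H(\theta_t)q_t$. By (10), $\|q_0-P_{\mathcal E}q_0\|\le\nu\|q_0\|$. In particular, $P_{\mathcal E}$ is injective on $V_0$.

Now impose $y_0=P_{\mathcal E}q_0$ for some $q_0\in V_0$, and $y_t\in\mathcal M_t$ for all $t<T$. The total codimension is at most
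$$(N_0-7cn/8)+cn/8+cn/8\le N_0-cn/2 .$$
Since $y_t-q_t\in\mathcal M_t$ and $\|q_0\|\le s^{-T}\|q_T\|$, we have
$$\|y_T-q_T\|\le s^{-T}\Big(\nu\|q_0\|+\sum_{t<T}\|e_t\|\Big)\le\frac\lambda{16}\|q_T\|+C_TE. \tag{11}$$
Projecting onto $V_T$ and using (5) gives
$$(1+\lambda)\big(\|q_T\|-\|y_T-q_T\|\big)\le\|A_Ty_T\|\le(1+\tfrac\lambda2)\big(\|q_T\|+\|y_T-q_T\|+\gamma^TE\big).$$
Hence $\frac\lambda2\|q_T\|\le4\|y_T-q_T\|+C_TE$. By (11), $\|q_T\|\le C_TE$. It follows that $\|y_t\|\le C_TE$ for all $t\le T$, and (6) covers $t\ge T$. ∎

**Lemma C.2 (Refinement).** *Let $\mathcal C\subset\mathcal T$ consist of $(\gamma,N,K)$-stable trajectories and have $\|\cdot\|_\gamma$-diameter at most $\rho$. Let $r_t$ bound its $|\cdot|_{\rm op}$-diameter at time $t$. If $\gamma>1$, let $r_\tau$ also bound its $\|\cdot\|$-diameter at time $\tau$. Suppose that $\sigma\in[1/n,1)$ and*
$$CK\Big(\sigma^{-p}\max_t\gamma^{-t}r_t^2+\mathbf 1\{\gamma>1\}\gamma^{-\tau}r_\tau\Big)\le\rho'\le\rho. \tag{12}$$
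*Then $\mathcal C$ splits into pieces of $\|\cdot\|_\gamma$-diameter at most $\rho'$, at a cost of at most $N\log(C\rho/\rho')+Cn\tau\,\mathsf h(\sigma)$.*

*Proof.* Apply Lemma A.3(1) at every time. Choose a reference trajectory in each resulting piece, and let $A_t$ be its operators. If $y$ is the difference between a trajectory of the piece and the reference, then $e_t$ is $-\eta$ times a remainder as in Lemma A.3(2).

Apply that item with $Cr_t\sigma^{-p}$ in place of $r$, and split again according to the covers of the remainders. After increasing $p$, the difference of any two trajectories in the same piece satisfies $\operatorname{def}_\gamma\le\rho'/(4K)$.

Each piece therefore has diameter at most $2$ in the norm
$$\|y\|_*=\|y\|_\gamma/\rho+4K\operatorname{def}_\gamma(y)/\rho' .$$
Let $S$ be the subspace given by stability of the reference. The quotient by $S$ has dimension at most $N$. So the piece splits into $(C\rho/\rho')^N$ sets whose diameter in the quotient norm is less than $\rho'/(2\rho)$.

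A difference of two trajectories in such a set has the form $y'+y''$, with $y'\in S$ and $\|y''\|_*\le\rho'/(2\rho)$. Then $\|y''\|_\gamma\le\rho'/2$. Also $\operatorname{def}_\gamma(y')\le\rho'/(2K)$, so $\|y'\|_\gamma\le\rho'/2$. ∎

### C.2 Covering the Trapped Trajectories

From now on, $p$ is the exponent in (12).

**Step 1: Operator diameter $o(1/\tau)$.** Put
$$\varepsilon=\tau^{-1}+\sum_{t\ge\tau/\log^2\tau}v_t,\qquad r=\sqrt\varepsilon/\tau,$$
so that $\varepsilon\to0$ and $r\ge\tau^{-2}$.

The initial points of $\mathcal T$ are within distance $C_T$ of each other, because the blocks of their differences have bounded rank and bounded operator norm. Record $\theta_0$ to accuracy $r$. Record each increment $\theta_{t+1}-\theta_t$ with $t<\tau/\log^2\tau$ to accuracy $r/\tau$. The blocks of an increment have rank at most $m$, so all of this costs $O(n\tau/\log\tau)$.

In each block, the remaining increments have total trace norm at most $\sqrt m\,\varepsilon$. Maintain an approximation of their running sum, starting from zero. Whenever the error has operator norm above $r$, take its top singular vectors $w,w'$ and add $r\,\hat w\otimes\hat w'$ to the approximation. Here $\hat w,\hat w'$ are the nearest points of fixed $1/4$-nets of the unit spheres. Repeat until the error has operator norm at most $r$.

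Each correction lowers the trace norm of the error by at least $r/2$. So there are at most $C\varepsilon/r=C\sqrt\varepsilon\,\tau$ corrections. Recording one correction and its time costs $Cn+\log\tau$.

Thus, at cost $o(n\tau)$, we have split $\mathcal T$ into pieces whose operator diameter is at most $\alpha_0/\tau$ at all times, where $\alpha_0=C\sqrt\varepsilon\to0$. Their $\|\cdot\|$-diameter is at most $C_T$ at all times.

**Step 2: Polynomially small diameter.** Put $\alpha_k=2^{-k}\alpha_0$. In round $k$, apply Lemma C.2 and case (i) with
$$r_t=\alpha_k/\tau,\qquad\sigma=(C\alpha_k)^{1/p},\qquad\rho'=\alpha_{k+1}/\tau .$$
Then (12) holds. The ratio $\rho/\rho'$ is at most $C_T\tau^2$ in the first round and equals $2$ afterwards.

After $O(\log\tau)$ rounds the diameter is at most $\tau^{-C_1}$, where $C_1=\max\{24,8p\}$. By (9), the total cost is at most
$$C\big(C_Tn+n\tau M(\tau)\big)\log\tau+Cn\tau\sum_k\mathsf h\big((C\alpha_k)^{1/p}\big)=o(n\tau).$$

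**Step 3: Exponentially small diameter.** Suppose the diameter is at most $\rho=e^{-J}$ with $J\ge C_1\log\tau$. Apply Lemma C.2 and case (ii) with
$$j=J/8,\qquad r_t=\rho,\qquad\sigma=e^{-J/(8p)}\le1/\tau,\qquad\rho'=e^{-3J/2}.$$
The left side of (12) is at most $C\tau^{5/2}e^{-7J/4}\le\rho'$. The round costs at most
$$C_TnJ+Cn\tau M(\tau)+Cn\log\tau .$$
Repeat until $J\ge\delta\tau$. There are $O(\log\tau)$ rounds, and the values of $J$ sum to at most $C\delta\tau$. By (9), we reach diameter $\rho_0=e^{-\delta\tau}$ at cost $C_T\delta n\tau+o(n\tau)$.

**Step 4: Using the instability.** Let $\gamma=1+\lambda/4$. Each piece has $\|\cdot\|_\gamma$-diameter at most $\rho_0$. While the current bound $\rho$ on this diameter exceeds $\gamma^{-\tau}$, apply Lemma C.2 and case (iii) with
$$r_t=\min\{\rho_0,\gamma^t\rho\},\qquad\sigma=e^{-\delta\tau/(8p)},\qquad\rho'=e^{-\delta\tau/2}\rho .$$
Both $\gamma^{-t}r_t^2$ and $\gamma^{-\tau}r_\tau$ are at most $\rho_0\rho$. So the left side of (12) is at most $C_T\tau^{5/2}e^{-3\delta\tau/4}\rho\le\rho'$.

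After $O(1/\delta)$ rounds we reach a diameter $\rho_*\le\gamma^{-\tau}$. The cost of this step is at most
$$(N_0-cn/2)\log(1/\rho_*)+o(n\tau).$$

**Conclusion.** The initial points of each final piece form a set of diameter at most $\rho_*$ in the slice. Conditionally on $P_{\mathcal E}^\perp\theta_0$, the vector $P_{\mathcal E}\theta_0$ is $\mathcal N(0,I/n)$ in dimension $N_0\ge n$. So such a set has probability at most $(C\rho_*)^{N_0}$.

Sum over the pieces, integrate over the translates, and sum over the spaces $\mathcal E$. The probability of being trapped is at most
$$\exp\Big(C_T\delta n\tau+o(n\tau)-\tfrac c2\,n\tau\log\gamma\Big).$$
Choose $\delta$ so that $C_T\delta\le\frac c4\log\gamma$, and then take $\tau$ large along the sequence (9). The bound is then at most $e^{-n}$ for all large $n$. ∎

## Appendix D: Proof of Theorem 4.5

We now use Assumptions 4.1 and 4.2 in full.

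We also use Gaussian conditioning (Bayati and Montanari, 2011). Suppose that a matrix $W$ with independent $\mathcal N(0,1/n)$ entries is queried adaptively through products $Wx$ and $W^*g$. Let $X$ and $G$ be the spans of the queries. Given the answers, $W$ is distributed as a known matrix, of rank at most the number of queries, plus $P_G^\perp\widetilde WP_X^\perp$. Here $\widetilde W$ is an independent copy of $W$. For several independent matrices, the copies are independent.

The first lemma is the space-time non-degeneracy of Chen et al. (2025, Appendix C). We include their argument in the form that we need.

**Lemma D.1.** *Suppose that the vector $\mathring\chi_k$ is nonzero for every $k<t$. Then each $Z^{h^l_{t,i}}$ has a density. Moreover, the variables $Z^{g^2_{t,i}}$, $i\in[m]$, are linearly independent modulo the span of the $Z^{g^2_{k,j}}$ with $k<t$.*

*Proof.* We drop the symbol $Z$. Call an $m$-tuple at step $t$ *new* if it is linearly independent modulo the span of the corresponding tuples at earlier steps. By (Z2), if $x^{l-1}_t$ is new, then $h^l_t$ is a non-degenerate Gaussian vector given the preceding Gaussians. The same holds for $u^l_t$ if $g_t^{l+1}$ is new. We induct on $t$.

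At $t=0$, the vector $h^1_0$ is a non-degenerate Gaussian, so $x^1_0$ is new. For $t\ge1$,
$$h^1_{t,i}=h^1_{t-1,i}-\eta\sum_k\mathring\chi_{t-1,k}\langle\xi_k,\xi_i\rangle\,\phi'(h^1_{t-1,k})\,u^1_{t-1,k}.$$
Choose $k$ with $\mathring\chi_{t-1,k}\ne0$. Condition on all first-layer Gaussians up to step $t-1$, except the one in $u^1_{t-1,k}$. This fixes the earlier features. It leaves $h^1_{t,i}=\beta_i\zeta+c_i$, where $\zeta$ is a non-degenerate Gaussian and the $|\beta_i|$ are nonzero and distinct. So $h^1_{t,i}$ has a density, and $x_t^1$ is new by Assumption 4.2(3).

Now go up through the layers. If $x^{l-1}_t$ is new, then $h_t^l$ is conditionally non-degenerate. So no nontrivial combination of the $x^l_{t,i}$ is a function of the preceding Gaussians. In particular, $x_t^l$ is new.

Applied at step $t-1$, the same fact shows that $u^L_t=u^L_{t-1}-\eta\sum_i\mathring\chi_{t-1,i}x^L_{t-1,i}$ is not almost surely zero. This also holds for the Gaussian $u_0^L$. Since $u^L_t$ is determined before step $t$ and $\phi'$ is not constant, the tuple $g^L_{t,i}=u^L_t\phi'(h^L_{t,i})$ is new.

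Finally, go down through the layers. If $g_t^{l+1}$ is new, then $u_t^l$ is conditionally non-degenerate. Since $\phi'(h^l_{t,i})\ne0$ almost surely, $g_t^l$ is new. ∎

The next lemma combines an estimate in the style of Wegner (1981) with a propagation argument through the layers.

**Lemma D.2.** *Suppose that $\mathring\chi_k\ne0$ for every $k\le t$. For every positive sequence $s_n\to0$, the number of eigenvalues of $H=H(\theta_t)$ within $s_n$ of $1/\eta$ is $o(n)$ in probability.*

*Proof.* We omit the index $t$, and put $\mathcal I=\{i:\mathring\chi_i\ne0\}$.

**Step 1: Isolating a random potential.** Condition on all initial matrices other than $W_0^2$, and on all queries to $W_0^2$ that precede the products $(W_0^2)^*g_i^2$ of step $t$. Then $u_i^1$ is a known vector plus $P_X^\perp\zeta_i$, where $\zeta_i=\widetilde W^*P_G^\perp g_i^2$.

The vectors $(\zeta_{i\beta})_{i\in[m]}$ are independent centered Gaussians for $\beta\in[n]$. Their covariance is the Gram matrix of the $P_G^\perp g_i^2$. By Lemma D.1 and (Z1), it converges to a positive definite matrix.

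Let $\Pi$ be the projection orthogonal to $G$ and to all the $g^2_i$. Then $\Pi\widetilde W$ is independent of $\zeta$, and it differs from the current matrix $W^2$ by bounded rank.

Define $\widetilde H$ from the form $Q$ in (4) by two replacements: use $\Pi\widetilde W$ in place of $W^2$ in the recursion for $\dot h$, and use $\zeta_i$ in place of $P_X^\perp\zeta_i$. Since $\|P_X\zeta_i\|\to0$ in probability, $H-\widetilde H$ is an operator of bounded rank plus one of Hilbert–Schmidt norm $o(\sqrt n)$. As $s_n\to0$ is arbitrary, it suffices to prove the claim for $\widetilde H$.

Let $Y$ be the spectral subspace of $\widetilde H$ for $[1/\eta-s_n,1/\eta+s_n]$. Let $k_{i\beta}\in\Theta$ represent the functional $y\mapsto\dot h^1_{i\beta}/\sqrt n$, so that $\|k_{i\beta}\|=\|\xi_i\|$. The variable $\zeta_{i\beta}$ enters $\widetilde H$ only through the term
$$\chi_i\,\phi''(h^1_{i\beta})\,\zeta_{i\beta}\;k_{i\beta}\otimes k_{i\beta}.$$

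Spectral averaging (Simon and Wolff, 1986) states that $\int_{\mathbb R}\langle k,\mathbf 1_J(B+a\,k\otimes k)k\rangle\,da\le|J|$ for every symmetric $B$, vector $k$ and interval $J$. Averaging over $\zeta_{i\beta}$ given everything else, we get, with probability tending to one,
$$\mathbb E_\zeta\|P_Yk_{i\beta}\|^2\le C\min\big\{1,\ s_n/|\phi''(h^1_{i\beta})|\big\}\qquad(i\in\mathcal I).$$
The variable $Z^{h_i^1}$ has a density, and $\phi''\ne0$ almost everywhere. So the sum of these bounds over $\beta$ is $o(n)$. Thus $y\mapsto\dot h_i^1$ has Hilbert–Schmidt norm $o(\sqrt n)$ on $Y$ in probability, for each $i\in\mathcal I$.

**Step 2: Propagation through the layers.** Pass to any subsequence along which the preceding estimates hold almost surely. For a linear function $F$ of $y\in Y$, write $F\approx0$ if, for every $\varepsilon>0$, only $o(n)$ of its singular values exceed $\varepsilon$. The following rules hold.

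- Maps of bounded rank, and maps of Hilbert–Schmidt norm $o(\sqrt n)$, are $\approx0$.
- The relation is preserved by sums, by bounded operators, and by multiplication by a vector of bounded norm.
- If $\phi'(h_i^l)F\approx0$, then $F\approx0$. This is because $\phi'(Z^{h^l_i})\ne0$ almost surely.
- If $(W^l)^*F\approx0$ with $2\le l\le L$, then $F\approx0$. This is because $W^l-W^l_0$ has bounded rank and the singular values of $W^l_0$ follow the quarter-circle law.

By (2), each map $y\mapsto\dot g_i^l$ has Hilbert–Schmidt norm $O(\sqrt n)$. So the terms of (3) with $i\notin\mathcal I$ are $\approx0$. Since $Hy\approx y/\eta$ on $Y$, we obtain
$$y^l/\eta\approx\sum_{i\in\mathcal I}\chi_i\big(\dot g_i^l\otimes x_i^{l-1}+g_i^l\otimes\dot x_i^{l-1}\big). \tag{13}$$
By Step 1, $y^1\xi_i\approx0$ for $i\in\mathcal I$. The inputs are linearly independent, so (13) with $l=1$ gives $\dot g_i^1\approx0$ for $i\in\mathcal I$. Hence $y^1\approx0$.

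Suppose that $y^1,\dots,y^l\approx0$ and that $\dot g_i^l\approx0$ for $i\in\mathcal I$. By (2), $\dot h_i^l\approx0$ and $\dot x_i^l\approx0$, and therefore $\dot u_i^l\approx0$ for $i\in\mathcal I$.

If $l=L$, this says that $y^{L+1}\approx0$. If $l<L$, then (13) gives
$$y^{l+1}\approx\eta\sum_{j\in\mathcal I}\chi_j\,\dot g_j^{l+1}\otimes x_j^l .$$
So $(y^{l+1})^*g_i^{l+1}$ is equivalent to a map with values in the span of the $x_j^l$, and is $\approx0$. The formula for $\dot u^l_i$ now gives $\dot g_i^{l+1}\approx0$ for $i\in\mathcal I$. Hence $y^{l+1}\approx0$.

By induction, the identity map of $Y$ is $\approx0$. That is, $\dim Y=o(n)$. ∎

For the rest of the proof, assume absolute convergence. Put $v_t=\mathring D_t+2^{-t}$ and $R=3+\sum_tv_t$. Since $|\theta_0|_{\rm op}\le3$ with probability tending to one, condition (a) of Theorem 4.7 holds with probability tending to one for every fixed $\tau$.

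**Lemma D.3.** *Suppose that both alternatives of Theorem 4.5 fail for some $i$. Then there are $c>0$ and $\lambda\in(0,1]$ such that, for every sufficiently large $T$, condition (b) holds with probability tending to one.*

*Proof.* There is an $\varepsilon>0$ such that, for all large $T$ and every $l$,
$$|\mathring\chi_{T,i}|>\varepsilon,\qquad\mathbb P\big(|\phi'(Z^{h^l_{T,i}})|>\varepsilon\big)>\varepsilon .$$
Fix such a $T$. All the statements below hold with probability tending to one, with constants independent of $T$.

Let $\Phi^l$ be multiplication by $\phi'(h^l_{T,i})$. By (Z1), it has at least $\varepsilon n$ diagonal entries of modulus above $\varepsilon$. Put
$$F=\Phi^LW_T^L\Phi^{L-1}\cdots W_T^2\Phi^1 .$$
By Gaussian conditioning, the $W_T^l$ differ by bounded rank from Gaussian matrices that are independent of each other and of the $\Phi^l$.

A $k\times k$ matrix with independent $\mathcal N(0,1/n)$ entries has at least $k/2$ singular values above a constant times $\sqrt{k/n}$. Apply this one layer at a time, restricting the input to the directions retained so far and the output to coordinates where $|\Phi^l|>\varepsilon$. We obtain $c_1>0$ and a subspace of dimension at least $c_1n$ on which $\|Fw\|\ge c_1\|w\|$.

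Choose $\xi^\dagger$ with $\langle\xi^\dagger,\xi_j\rangle=\mathbf 1\{j=i\}$. For $w\in\mathbb R^n$ and $a\ge0$, let $y(w,a)\in\Theta$ have first block $w\otimes\xi^\dagger$, last block $-a\chi_i\langle Fw,\cdot\rangle$, and all other blocks zero. By (4),
$$Q(y(w,a))=Q(y(w,0))-2a\chi_i^2\|Fw\|^2 .$$
The form $w\mapsto Q(y(w,0))$ has trace norm at most $Cn$. So it is at most $(2C/c_1)\|w\|^2$ on a subspace of codimension at most $c_1n/2$.

For a large enough constant $a$, we therefore have $Q(y(w,a))\le-\|w\|^2$ on a subspace of dimension at least $c_1n/2$. Also $\|y(w,a)\|\le C(1+a)\|w\|$. The $m$ further conditions $\dot f_j=0$ remove the first sum in (4). The min–max principle gives (b). ∎

**Proof of Theorem 4.5.** Suppose that both alternatives fail for some $i$. If $\mathring\chi_t$ were zero at some step, it would be zero at every later step. So $\mathring\chi_t\ne0$ for all $t$.

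Take $c$ and $\lambda$ from Lemma D.3. Fix $T$ large enough for that lemma and for Theorem 4.7.

By Lemma A.1, for $s\le1/2$ each $A_t$ has at most $Csn$ eigenvalues of modulus above $1/s$. Lemma D.2 controls the eigenvalues of modulus below $s$, for each of the finitely many $t<T$. Hence there is an $s\in(0,1)$ for which (c) holds with probability at least $3/4$ for all large $n$.

Let $\tau$ be given by Theorem 4.7. Conditions (a) and (b) hold with probability tending to one. So (a), (b) and (c) hold together with probability at least $1/2$ for all large $n$. This contradicts the bound $e^{-n}$ of Theorem 4.7. ∎
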